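\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mc}{mc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A midpoint dichotomy for robust properties of the linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'ik gave efficient tests for copositivity, semimonotonicity, principal nondegeneracy, column sufficiency and the $R_0$- and $R$-properties of interval matrices with an $M$-matrix midpoint, and asked for further easy cases. We classify the cases given by a class of rational midpoints closed under direct sums. The midpoints are assumed to have the property in a strict form (for $R_0$ and $R$, to be strictly semimonotone), and for copositivity the data are symmetric. Either the tolerable multiple of a radius matrix $\Delta$ around a midpoint $A$ equals $1/\rho(|A^{-1}|\Delta)$ throughout the class, or it is NP-hard to approximate within some constant factor, already for direct sums of one fixed matrix. Explicit conditions on $A^{-1}$ separate the two cases. Among such classes that are also closed under principal submatrices, the $M$-matrices are the largest tractable one for four of the six properties, unless $\mathrm{P}=\mathrm{NP}$. For the other two we find strictly larger ones.
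\end{abstract}

\section{Introduction}

\paragraph{Linear complementarity problem.}
Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem (LCP) asks for $x\geq0$ with $Ax+q\geq0$ and $x^T(Ax+q)=0$. Whether its solution set is nonempty, bounded, finite or convex is governed by the matrix classes to which $A$ belongs \cite{CPS}.

\paragraph{Interval uncertainty.}
An interval matrix $[A-\Delta,A+\Delta]$ with midpoint $A$ and radius matrix $\Delta\geq0$ has a property \emph{strongly} if all its members have it. Hlad\'ik \cite{Hla} characterized strong copositivity, semimonotonicity, principal nondegeneracy, column sufficiency, and the strong $R_0$- and $R$-properties. He obtained polynomial tests for all six when $A$ is an $M$-matrix (with $\Delta$ irreducible for column sufficiency), and posed the problem of finding other easily recognized cases.

Without assumptions on $A$, problems of this kind are intractable. See \cite{MK,Tse} for real matrices, and \cite{MVV} for co-NP-hardness of every class between the $P$- and $P_0$-matrices. For interval matrices see \cite{PR,Roh94}, and \cite{CD} for hardness of approximation. These reductions encode the instance in the midpoint, so they do not locate the border between easy and hard midpoints. For nonsingularity, Hartman and Hlad\'ik \cite[Section~2.3]{HH} observed that the known results suggest a dichotomy within the $P$-matrices, and asked for hard subclasses.

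\paragraph{Problem statement.}
We ask how far the $M$-matrix assumption can be relaxed when the radius matrix is arbitrary. We treat the six properties above, together with nonsingularity and positive semidefiniteness. For each of them, define the \emph{tolerance}
$$
r(A,\Delta):=\sup\{\lambda\geq0;\ [A-\lambda\Delta,A+\lambda\Delta]\text{ has the property strongly}\}.
$$
The midpoint is required to be \emph{admissible} in the following sense.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
property & admissible midpoints\\
\midrule
nonsingularity & nonsingular\\
principal nondegeneracy & principally nondegenerate\\
column sufficiency & $P$-matrices\\
semimonotonicity, $R_0$, $R$ & strictly semimonotone\\
copositivity & symmetric, strictly copositive\\
positive semidefiniteness & symmetric, positive definite\\
\bottomrule
\end{tabular}
\end{center}
We call the last two properties \emph{quadratic}, and for them $\Delta$ is always symmetric. The other six are called \emph{linear}.

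Section~\ref{secClasses} defines \emph{tame} midpoints by conditions on the inverse. For copositivity, for instance, tame means $A^{-1}\geq0$.

\begin{theorem}\label{thmMain}
Fix one of the eight properties.
\begin{enumerate}[(1)]
\item If $A$ is admissible and tame, then $r(A,\Delta)=1/\rho(|A^{-1}|\Delta)$ for every radius matrix $\Delta$.
\item If a rational matrix $B$ is admissible and not tame, then there is $\gamma>1$, depending on $B$, for which the following problem is NP-hard: given $A=B\oplus\dots\oplus B$ and a rational radius matrix $\Delta$, distinguish $r(A,\Delta)<1$ from $r(A,\Delta)>\gamma$.
\end{enumerate}
\end{theorem}

Consider any class of rational admissible midpoints closed under direct sums. By the theorem, either one spectral radius gives the tolerance on the whole class, or checking the strong property on the class is co-NP-hard. The statement is in the spirit of Schaefer's dichotomy \cite{Sch}: a single block of the wrong kind causes hardness. For nonsingularity, part~(1) is known from the work of Rohn and Rump; see \cite[Section~2.3]{HH}. The use of maximum cuts in this area goes back to \cite{PR}. Our main contribution is part~(2), where the graph has to be encoded in $\Delta$ alone and nothing is known about the admissible block $B$ except that it is not tame.

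\paragraph{Notation.}
Inequalities and absolute values are entrywise, and $|S|:=\{|x|;\,x\in S\}$ for a set $S$. A \emph{greatest element} of a set of vectors is a member that is entrywise at least every other member. We write $x\gneqq0$ if $x\geq0$ and $x\neq0$. Further, $e$ is the all-ones vector, $e_i$ a unit vector, $D_s$ the diagonal matrix with diagonal $s$, $A_{I,I}$ a principal submatrix, and $\rho$ the spectral radius. We put $1/0=\infty$. $M$-matrices are nonsingular. An affine map is \emph{nonnegative} if all its coefficients are, including the constant term.

\section{Particular matrix classes}\label{secClasses}

To each linear property we attach sets $S_A(p,t)$, where $p\geq0$ is a vector. The \emph{shift} $t$ ranges over $[0,\infty)$ for the $R$-property and is $0$ for the other five.

\subsection{Nonsingular, principally nondegenerate and column sufficient matrices}

A matrix is \emph{principally nondegenerate} if no principal minor vanishes, and a \emph{$P$-matrix} if all of them are positive. It is \emph{column sufficient} if $x_i(Ax)_i\leq0$ for all $i$ implies $x_i(Ax)_i=0$ for all $i$. For nonsingularity put $S_A(p,0):=\{x;\ |Ax|\leq p\}$. For the other two properties put
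$$
S_A(p,0):=\{x;\ |Ax|_i\leq p_i\text{ whenever }x_i\neq0\}.
$$
An admissible $A$ is \emph{tame} for nonsingularity if
\begin{equation}\label{eqSign}
D_zA^{-1}D_y\geq0\quad\text{for some }y,z\in\{\pm1\}^n.
\end{equation}
It is \emph{tame} for principal nondegeneracy or column sufficiency if, in addition,
\begin{equation}\label{eqDom}
|(A_{I,I})^{-1}|\leq|A^{-1}|_{I,I}\quad\text{for every }I\neq\emptyset.
\end{equation}
For these two properties, $S_A(p,0)$ consists of the vectors $(A_{I,I})^{-1}q$ with $|q|\leq p_I$, padded with zeros. Hence \eqref{eqDom} holds if and only if $|x|\leq|A^{-1}|p$ for all $p\geq0$ and $x\in S_A(p,0)$.

\subsection{Semimonotone matrices, $R_0$-matrices and $R$-matrices}

A matrix is \emph{(strictly) semimonotone} if every $x\gneqq0$ has an index $i$ with $x_i>0$ and $(Ax)_i\geq0$ (respectively, $(Ax)_i>0$). It is an \emph{$R$-matrix} if no $x\gneqq0$ and $t\geq0$ satisfy $Ax+te\geq0$ and $x^T(Ax+te)=0$. Requiring this only for $t=0$ defines \emph{$R_0$-matrices}.

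We use the following facts from \cite[Chapter~3]{CPS}. $P$-matrices are column sufficient and strictly semimonotone. Strict semimonotonicity passes to transposes and principal submatrices. If $A$ is strictly semimonotone, then it is an $R$-matrix, the LCP is solvable for every $q$, and $Ay>0$ for some $y>0$.

For semimonotonicity put
$$
S_A(p,0):=\{x\geq0;\ (Ax)_i\leq p_i\text{ whenever }x_i>0\},
$$
and for $R_0$ and $R$ put
$$
S_A(p,t):=\{x\geq0;\ Ax+te\geq-p,\ \ (Ax)_i+t\leq p_i\text{ whenever }x_i>0\}.
$$
An admissible $A$ is \emph{tame} for one of these three properties if it is nonsingular, $A^{-1}\geq0$, and $x\leq A^{-1}p$ for all $p\geq0$, all shifts $t$ and all $x\in S_A(p,t)$. For a given $A$, this can be checked by finitely many linear programs.

\subsection{Copositive and positive semidefinite matrices}

Let $\mathcal X$ be the nonnegative orthant for copositivity and the whole space for positive semidefiniteness. The property means $x^TAx\geq0$ on $\mathcal X$, and its strict form means $x^TAx>0$ on $\mathcal X\setminus\{0\}$. Minimizing over the interval matrix gives
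\begin{equation}\label{eqQuad}
r(A,\Delta)=\sup\{\lambda;\ x^TAx\geq\lambda|x|^T\Delta|x|\text{ for all }x\in\mathcal X\}.
\end{equation}
An admissible $A$ is \emph{tame} for copositivity if it is nonsingular and $A^{-1}\geq0$. It is \emph{tame} for positive semidefiniteness if $D_sA^{-1}D_s\geq0$ for some $s\in\{\pm1\}^n$.

For all eight properties, direct sums preserve admissibility and tameness.

\section{Tame midpoints}

For a linear property, call $\lambda\geq0$ \emph{critical} if $x\in S_A(\lambda\Delta|x|,t)$ for some $x\neq0$ and some shift $t$. Every number above a critical one is critical.

\begin{lemma}\label{lmmCrit}
For a linear property and an admissible $A$, the tolerance $r(A,\Delta)$ is the infimum of the critical numbers.
\end{lemma}

\begin{proof}
We use the Oettli--Prager argument \cite{OP}. As $A'$ runs through $[A-\lambda\Delta,A+\lambda\Delta]$, the vector $A'x$ fills the box with center $Ax$ and radius $\lambda\Delta|x|$. So, depending on the property, $\lambda$ is critical exactly when some $A'$ is singular, has a zero principal minor, is not strictly semimonotone, is not an $R_0$-matrix, or is not an $R$-matrix.\footnote{For $R_0$ and $R$, the rows outside the support of $x$ are thus tested with the upper bound matrix. The lower bound printed at this place in the preprint \cite{Hla} should be the upper one.} Only semimonotonicity and column sufficiency need more.

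If $\lambda$ is not critical, then every $A'$ is strictly semimonotone, or, respectively, a $P$-matrix, since no principal minor can change sign. So the property holds strongly.

Now let $x$ witness that $\lambda$ is critical, and let $\lambda'>\lambda$. Let $I$ be the support of $x$, and choose $s\in\{\pm1\}^n$ with $D_sx=|x|$, taking $s=e$ for semimonotonicity. Put $u:=|x|_I$ and $C:=(D_sAD_s)_{I,I}$. Then $Cu\leq\lambda\Delta_{I,I}u$. As $C$ is strictly semimonotone, $Cy>0$ for some $y>0$. For small $\eps>0$,
$$
u-\eps y>0,\qquad (C-\lambda'\Delta_{I,I})(u-\eps y)<0.
$$
Indeed, in the nonzero rows of $\Delta_{I,I}$ the second inequality holds already for $\eps=0$, and in the zero rows it follows from $Cy>0$. Hence $A-\lambda'D_s\Delta D_s$ lacks the property.
\end{proof}

\begin{proposition}\label{propTame}
If $A$ is admissible and tame, then $r(A,\Delta)=1/\rho(|A^{-1}|\Delta)$.
\end{proposition}

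\begin{proof}
Put $G:=|A^{-1}|$ and $\rho:=\rho(G\Delta)$, and let $u\gneqq0$ satisfy $G\Delta u=\rho u$.

\emph{Linear properties.} If $x$ witnesses that $\lambda$ is critical, then tameness gives $|x|\leq\lambda G\Delta|x|$, so $\lambda\rho\geq1$. Conversely, let $\rho>0$. Put $p:=\Delta u/\rho$ and $x:=A^{-1}D_yp$, where $y$ is as in \eqref{eqSign} and $y=e$ if $A^{-1}\geq0$. Then $x\in S_A(p,0)$ and $|x|=Gp=u$, so $1/\rho$ is critical.

\emph{Quadratic properties.} For positive semidefiniteness, replacing $A$ by $D_sAD_s$ does not change \eqref{eqQuad}. So in both cases we may assume $A^{-1}=G$.

The matrix $A$ is positive definite also in the copositive case. This is an instance of a result of Han and Mangasarian \cite{HM}, and we recall the argument. Given $x$, let $z\geq0$ minimize $(z-x)^TA(z-x)$, which is possible by strict copositivity. Then $y:=A(z-x)\geq0$ and $z^Ty=0$, so $x^TAx=z^TAz+y^TGy\geq0$. Being nonsingular, $A$ is positive definite.

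For each sign vector $s$ we have $\rho(GD_s\Delta D_s)\leq\rho$, and therefore $x^TD_s\Delta D_sx\leq\rho\,x^TAx$. Thus $|x|^T\Delta|x|\leq\rho\,x^TAx$ for all $x$, with equality at $x=u$. Now apply \eqref{eqQuad}.
\end{proof}

For tame $A$, the interval matrix $[A-\Delta,A+\Delta]$ therefore has the property strongly if $\rho<1$ and does not if $\rho>1$. Comparing $\rho$ with $1$ takes polynomial time. If $\rho=1$, then semimonotonicity and the quadratic properties hold strongly, because they are closed conditions. Nonsingularity, principal nondegeneracy, $R_0$ and $R$ do not, because $1$ is critical. For column sufficiency we make no claim when $\rho=1$.

\section{Midpoints that are not tame}

In this section $B\in\mathbb{Q}^{k\times k}$ is a fixed admissible matrix.

\subsection{Tools}

Let $\mc$ be the size of a maximum cut of a graph $(V,E)$ with $m$ edges. By \cite{BK}, there is $\eta\in(0,1)$ such that, given a $3$-regular graph and an integer $K\in[1,m]$, it is NP-hard to distinguish $\mc\geq K$ from $\mc\leq K-\eta m$. For $\alpha,\beta\in[0,1]$ put
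$$
\chi(\alpha,\beta):=\alpha(1-\beta)+\beta(1-\alpha)\geq|\alpha-\beta|.
$$
By multilinearity,
\begin{equation}\label{eqRound}
\sum_{vv'\in E}\chi(\sigma_v,\sigma_{v'})\leq\mc\quad\text{for all }\sigma\in[0,1]^V.
\end{equation}

We use the following \emph{penalty principle}. Let $F$ and $\zeta\leq0$ be continuous on a compact set, and let $F<0$ wherever $\zeta=0$. Then $F+\Lambda\zeta<0$ everywhere for all large $\Lambda$. This holds because $\zeta$ is bounded away from zero on the compact set where $F\geq0$.

A radius matrix can only add, never subtract. The next lemma nevertheless provides a variable together with its negation.

\begin{lemma}\label{lmmSwitch}
Let $Z\subseteq\R^k$ be a compact set with at least two points, on which $a^Tu$ is constant for some $a>0$. Then there are nonnegative affine functions $f,\bar f$, a number $\omega\geq0$, and a continuous $\sigma\colon\R^k\to[0,1]$ attaining both $0$ and $1$ on $Z$, such that
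$$
f=\omega+\sigma\quad\text{and}\quad\bar f=\omega+1-\sigma\quad\text{on }Z.
$$
\end{lemma}

\begin{proof}
Choose a coordinate $u_j$ that is not constant on $Z$. Let $\sigma$ be the increasing affine function of $u_j$ with minimum $0$ and maximum $1$ on $Z$, truncated to $[0,1]$. On $Z$, the function $-u_j$ equals $\sum_{i\neq j}a_iu_i/a_j$ plus a constant. So both $\sigma$ and $1-\sigma$ agree on $Z$ with affine functions having nonnegative linear parts. A large $\omega$ makes the constant terms nonnegative.
\end{proof}

\subsection{Linear properties}

Write $S:=S_B$. These sets have three elementary features.
\begin{enumerate}[(S1)]
\item The set of triples $(x,p,t)$ with $x\in S(p,t)$ is a finite union of closed polyhedral cones, in each of which $x$ stays in one orthant. The set $S(p,t)$ contains $0$ and grows with $p$.
\item There is a constant $L$ such that every nonzero $x\in S(p,t)$ satisfies $\|x\|\leq L\|p\|$ and $t\leq L\|p\|$.
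\item If $p>te$, then $S(p,t)$ contains a positive vector. Moreover, $S(e_i,0)\neq\{0\}$ for each $i$.
\end{enumerate}
For (S1), fix the orthant and the set of coordinates required to vanish. For $t=0$, (S2) follows from (S1), since $S(0,0)=\{0\}$ by admissibility. For the $R$-property, $S(p,t)$ lies in the set defined for semimonotonicity, and $t\leq p_i-(Bx)_i$ whenever $x_i>0$. In (S3), any sufficiently small positive vector works. A nonzero element of $S(e_i,0)$ is $B^{-1}e_i$ for the properties of Section~2.1, and a solution of the LCP with $q=-e_i$ for those of Section~2.2.

For $c,p\geq0$ define
$$
g(c,p,t):=\max\{c^T|x|;\ x\in S(p,t)\}.
$$
We call a shift $t$ \emph{rich} if both of the following hold:
\begin{enumerate}[(a)]
\item for some $p>0$, the set $|S(p,t)|$ has no greatest element;
\item for some $c\geq0$, the function $g(c,\cdot,t)$ is not concave on $\{p>0\}$.
\end{enumerate}
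Condition (a) will give each vertex of the graph a choice, and (b) will reward an edge whose ends choose differently. We first show that a rich shift exists unless $B$ is tame.

\begin{lemma}\label{lmmInv}
Let the property be semimonotonicity, $R_0$ or $R$. Suppose that
$$
g(c,p,t)\leq\max\{c^Tx;\ x\geq0,\ Bx\leq p\}
$$
for all $c\geq0$, $p>0$ and all shifts $t$. Then $B$ is tame.
\end{lemma}

\begin{proof}
For each $j$ and $\eps>0$ there is $x\geq0$ with $Bx\leq e_j+\eps e$ and $e^Tx\geq g(e,e_j,0)>0$. These vectors stay bounded as $\eps\to0$, by (S2) for semimonotonicity. A limit point $x^j\gneqq0$ satisfies $Bx^j\leq e_j$.

Let $X$ have the columns $x^j$. Then $BX$ has nonpositive off-diagonal entries. Choose $y>0$ with $B^Ty>0$. Then $y^TBX>0$, so $BX$ is an $M$-matrix. Hence $B$ is nonsingular and $B^{-1}=X(BX)^{-1}\geq0$.

Now $Bx\leq p$ implies $x\leq B^{-1}p$. Taking $c=e_i$, we get $x\leq B^{-1}p$ on $S(p,t)$ for $p>0$. The case $p\geq0$ follows from $S(p,t)\subseteq S(p+\eps e,t)$.
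\end{proof}

\begin{proposition}\label{propRich}
If $B$ is not tame for a linear property other than $R$, then the shift $0$ is rich.
\end{proposition}

\begin{proof}
Suppose that (a) or (b) fails. We show that $B$ is tame. Let $S^*(p)\subseteq S(p,0)$ be the set obtained by imposing the row conditions for every $i$, whether or not $x_i=0$. We claim that
\begin{equation}\label{eqFull}
g(c,p,0)=\max\{c^T|x|;\ x\in S^*(p)\}\quad\text{for }c\geq0,\ p>0.
\end{equation}
Both sides are continuous in $c$, so let $c>0$.

If (a) fails, then the greatest element of $|S(p,0)|$ is positive by (S3), so it comes from $S^*(p)$. If (b) fails, suppose that a maximizer $x$ lies outside $S^*(p)$. It violates the condition of some row $i$ with $x_i=0$. Then $x$ remains in $S(p,0)$ when $p_i$ is decreased to any positive value; for $R_0$, note that $(Bx)_i>0$. So, as a function of the $i$th coordinate of $p$, the value $g(c,p,0)$ is constant on $(0,p_i]$. It also tends to infinity, because $g(c,e_i,0)>0$. This contradicts concavity and proves \eqref{eqFull}.

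For semimonotonicity and $R_0$, Lemma~\ref{lmmInv} now shows that $B$ is tame. For the other three properties, $S^*(p)=\{B^{-1}q;\ |q|\leq p\}$. Thus \eqref{eqFull} gives $g(e_i,p,0)=(|B^{-1}|p)_i$ for $p>0$, which yields \eqref{eqDom} where it is required.

To obtain \eqref{eqSign}, we find $q$ with $|q|\leq e$ and $|B^{-1}q|=|B^{-1}|e$. If (a) fails, the greatest element of $|S(e,0)|$ provides it. If (b) fails, then $p\mapsto\max_{|q|\leq p}e^T|B^{-1}q|$ is concave on the open orthant, and by continuity on the closed one. Being homogeneous, it is superadditive. Its value at $e=\sum_je_j$ is therefore at least $e^T|B^{-1}|e$, and a maximizer is the desired $q$.

No column of $B^{-1}$ is zero, so $q\in\{\pm1\}^k$, and each row of $B^{-1}D_q$ is nonnegative or nonpositive. This is \eqref{eqSign}.
\end{proof}

For the $R$-property all blocks of a direct sum share one shift, and we must also control its value.

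\begin{proposition}\label{propShift}
If $B$ is not tame for the $R$-property, then there is a rich shift $t^*$ with the following feature. For each $\eps>0$ there are $c^1,c^2,p^1,p^2\geq0$ such that
$$
H(t):=g(c^1,p^1,t)+g(c^2,p^2,t)
$$
attains its maximum over $t\geq0$ at $t^*$, and at no $t$ with $|t-t^*|>\eps$.
\end{proposition}

\begin{proof}
Consider two cases.

(1) $g(c,p,t)\leq g(c,p,0)$ for all $c,p,t\geq0$. Then tameness for $R_0$ would imply tameness for $R$. So $t^*:=0$ is rich by Proposition~\ref{propRich}. Take $H(t):=g(e,\delta e,t)$ with $\delta>0$. Its maximum $H(0)$ is positive, and for small $\delta$ it vanishes on $(\eps,\infty)$ by (S2).

(2) Some function $h(t):=g(c,p,t)$ takes a value above $h(0)$. It is upper semicontinuous and vanishes for large $t$, so its maximizers form a compact subset of $(0,\infty)$. Let $t_*$ be the least and $t^*$ the greatest of them, and put $\nu:=t_*/t^*$. Then $H(t):=h(t)+h(\nu t)$ has the unique maximizer $t^*$. It has the required form, since $h(\nu t)=g(\nu c,p/\nu,t)$.

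It remains to show that $t^*$ is rich. The function $\theta\mapsto g(e,\theta e,t^*)$ is zero for small $\theta>0$ and positive for $\theta>t^*$, which gives (b). Suppose that (a) fails. By homogeneity it fails for every $t>0$. For $p>0$ and $t>0$, the set $S(p+te,t)$ contains both $S(p,t)$ and $S(p,0)$. Its greatest element $x$ is positive by (S3), and hence $Bx\leq p$. By Lemma~\ref{lmmInv}, $B$ is tame; a contradiction.
\end{proof}

We now build the gadget for one edge. Given $p^0>0$ and nonnegative affine maps $\pi^1,\dots,\pi^4\colon\R^{2k}\to\R^k$, a \emph{configuration of level $\lambda$} consists of a shift $t$ and six vectors
$$
x,x'\in S(\lambda p^0,t),\qquad y^l\in S\bigl(\lambda\pi^l(|x|,|x'|),t\bigr),\quad l=1,\dots,4.
$$
A \emph{payoff} is a linear form with nonnegative coefficients in $|x|,|x'|,|y^1|,\dots,|y^4|$.

\begin{lemma}\label{lmmGadget}
Let $B$ not be tame for a linear property. Then there are $p^0,\pi^1,\dots,\pi^4$, a payoff $w$, a continuous $\sigma\colon\R^k\to[0,1]$, vectors $x^0,x^1$, a shift $t^*$, and numbers $w_0\geq0$, $\kappa>0$, $\gamma>1$ such that:
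\begin{enumerate}[(1)]
\item for all $\alpha,\beta\in\{0,1\}$, some configuration of level $1$ has $t=t^*$, $x=x^\alpha$, $x'=x^\beta$ and $w=w_0+\kappa|\alpha-\beta|$;
\item every configuration of level $\gamma$ satisfies
\begin{equation}\label{eqSound}
w<w_0+\kappa\Bigl(\bigl|\sigma(|x|)-\sigma(|x'|)\bigr|+\eta/2\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t^*$ be the rich shift from Proposition~\ref{propRich} or~\ref{propShift}.

\emph{The choice at a vertex.} Take $p^0>0$ such that $|S(p^0,t^*)|$ has no greatest element. This set is a finite union of polytopes. For some $a>0$, the set $Z$ of maximizers of $a^Tu$ over it has at least two points. Otherwise the maximizer would be a locally constant, hence constant, function of $a>0$, and letting $a\to e_i$ would show that it is a greatest element. Let $\mu$ be the maximum value. Apply Lemma~\ref{lmmSwitch} to $Z$, and choose $x^\alpha\in S(p^0,t^*)$ with $|x^\alpha|\in Z$ and $\sigma(|x^\alpha|)=\alpha$.

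\emph{The reward on an edge.} Take $c$ as in (b). We find $\bar p$, $d$ and $\kappa>0$ with $\bar p\geq(2\omega+1)|d|$ such that
\begin{equation}\label{eqKink}
\psi(\theta):=g(c,\bar p+\theta d,t^*)+g(c,\bar p-\theta d,t^*)\leq\psi(0)+\kappa|\theta|\quad\text{for }|\theta|\leq1,
\end{equation}
with equality at $\theta=0,\pm1$.

Restrict $g(c,\cdot,t^*)$ to an open segment in $\{p>0\}$ on which it is not concave. By (S1) and (S2), the restriction is the maximum of finitely many optimal value functions of bounded linear programs with a parameter in the right-hand side. It is therefore upper semicontinuous, and affine between finitely many breakpoints. At some breakpoint $p^*$, one of the following occurs.
\begin{itemize}
\item The function is continuous and its slope increases. Take $\bar p:=p^*$ and a short $d$ along the segment. Then $\psi(\theta)=\psi(0)+\kappa|\theta|$ with $\kappa>0$.
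\item The value exceeds a one-sided limit by some $\kappa>0$. Take a short $d$ such that $p^*-2d$ lies in the adjacent affine piece on that side, and put $\bar p:=p^*-d$. Then $\psi(\theta)=\psi(0)$ for $|\theta|<1$, and $\psi(\pm1)=\psi(0)+\kappa$.
\end{itemize}
As $p^*>0$, a sufficiently short $d$ satisfies $\bar p\geq(2\omega+1)|d|$.

\emph{Connecting the two.} Put $d^\pm:=(|d|\pm d)/2$ and
$$
\pi^1(u,u'):=\bar p-(2\omega+1)|d|+\bigl(f(u)+\bar f(u')\bigr)d^++\bigl(\bar f(u)+f(u')\bigr)d^-.
$$
Let $\pi^2(u,u'):=\pi^1(u',u)$. Both maps are nonnegative, and on $Z\times Z$ they equal $\bar p\pm(\sigma(u)-\sigma(u'))d$. For now let $\pi^3=\pi^4=0$, and put
$$
w:=c^T(|y^1|+|y^2|)+\Lambda a^T(|x|+|x'|),\qquad w_0:=\psi(0)+2\Lambda\mu.
$$
Choosing $y^1,y^2$ optimally gives (1). On the configurations of level $1$ with $t=t^*$, the function $\zeta:=a^T(|x|+|x'|)-2\mu$ is nonpositive and vanishes only if $|x|,|x'|\in Z$. By \eqref{eqKink} and the penalty principle, \eqref{eqSound} holds on all these configurations for large $\Lambda$.

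\emph{Other shifts.} This step concerns only the $R$-property. By compactness, \eqref{eqSound} still holds at level $1$ whenever $|t-t^*|\leq\eps$, for some $\eps>0$. Take $H$ from Proposition~\ref{propShift}, and let $\pi^3:=p^1$ and $\pi^4:=p^2$. The function $\zeta':=(c^1)^Ty^3+(c^2)^Ty^4-H(t^*)$ is nonpositive and vanishes only if $|t-t^*|\leq\eps$. Add $\Lambda'((c^1)^Ty^3+(c^2)^Ty^4)$ to $w$ and $\Lambda'H(t^*)$ to $w_0$. Choosing $y^3,y^4$ optimally preserves (1).

By (S2), there is $t_{\max}$ such that all six vectors vanish when $t>t_{\max}$ and the level is at most $2$. Then $w=0$ and \eqref{eqSound} is trivial. The configurations of level $1$ with $t\leq t_{\max}$ form a compact set, so the penalty principle gives \eqref{eqSound} on them for large $\Lambda'$.

\emph{Raising the level.} The configurations with level in $[1,2]$ that violate \eqref{eqSound}, taken together with their levels, form a compact set. None has level $1$. Hence none has level $\gamma$, for some $\gamma>1$.
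\end{proof}

\begin{proposition}\label{propLin}
Let $B$ not be tame for a linear property. There is $\gamma>1$ such that each $3$-regular graph and integer $K\in[1,m]$ yield $A=B\oplus\dots\oplus B$ of order $O(m)$ and a real radius matrix $\Delta$ with
\begin{equation}\label{eqGap}
\mc\geq K\ \Rightarrow\ r(A,\Delta)\leq1,\qquad \mc\leq K-\eta m\ \Rightarrow\ r(A,\Delta)\geq\gamma.
\end{equation}
\end{proposition}

\begin{proof}
Orient the edges arbitrarily. Take one block for each vertex and four for each edge, so that a vector $\xi$ has parts $x_v$ and $y^l_{vv'}$. Let $w_{vv'}$ be the payoff of Lemma~\ref{lmmGadget} evaluated at $x_v,x_{v'},y^1_{vv'},\dots,y^4_{vv'}$, and put
$$
W:=mw_0+\kappa K,\qquad \tau:=\frac1W\sum_{vv'\in E}w_{vv'}.
$$
We define $\Delta$ through the blocks of $\Delta|\xi|$. The block of each vertex is $\tau p^0$. The $l$th block of an edge $vv'$ is $\pi^l(|x_v|,|x_{v'}|)$ with its constant term multiplied by $\tau$. These expressions are linear in $|\xi|$ with nonnegative coefficients, so $\Delta\geq0$. Note that for each shift, $S_A$ is the Cartesian product of the sets $S$ of the blocks.

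Let $\mc\geq K$. Put $x_v:=x^0$ or $x_v:=x^1$ according to a maximum cut, and complete each edge by Lemma~\ref{lmmGadget}(1). Then $\tau\geq1$, so $\xi\neq0$, and $\xi\in S_A(\Delta|\xi|,t^*)$ by (S1). Thus $1$ is critical.

Let $\mc\leq K-\eta m$, and suppose that $0\neq\xi\in S_A(\gamma\Delta|\xi|,t)$. If $\tau=0$, then by (S2) the vertex parts vanish, and then so do the edge parts. Hence $\tau>0$, and we can scale $(\xi,t)$ so that $\tau=1$. Each edge now carries a configuration of level $\gamma$. By \eqref{eqSound} and \eqref{eqRound},
$$
W=\sum_{vv'\in E}w_{vv'}<mw_0+\kappa(\mc+\eta m/2)<W;
$$
a contradiction. So $\gamma$ is not critical, and Lemma~\ref{lmmCrit} gives \eqref{eqGap}.
\end{proof}

\subsection{Quadratic properties}

The radius matrix above is not symmetric, so these two properties need a different construction.

\begin{lemma}\label{lmmTwo}
Let $B$ not be tame for a quadratic property. Then there are a symmetric $\Delta_0\geq0$ and $p>0$ such that $x^TBx>|x|^T\Delta_0|x|$ on $\mathcal X\setminus\{0\}$, and
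$$
h(x):=2p^T|x|+|x|^T\Delta_0|x|-x^TBx
$$
has two maximizers over $\mathcal X$ with different absolute values.
\end{lemma}

\begin{proof}
\emph{Copositivity.} We first choose $\Delta_0$ such that $C:=B-\Delta_0$ is strictly copositive but not positive definite. If $B$ is not positive definite, take $\Delta_0:=0$. Otherwise $(B^{-1})_{ij}<0$ for some $i\neq j$. Let $U$ have the columns $e_i,e_j$, let $1/\delta$ be the largest eigenvalue of $U^TB^{-1}U$, and put $\Delta_0:=\delta UU^T$. Then $C$ is positive semidefinite and singular. A nonzero $x$ in its kernel satisfies $x=\delta B^{-1}UU^Tx$. So $U^Tx$ is an eigenvector for the largest eigenvalue of a symmetric $2\times2$ matrix with negative off-diagonal entries, whence $x_ix_j<0$. Thus $C$ is strictly copositive.

The function $\Phi(p):=\max_{x\geq0}(2p^Tx-x^TCx)$ is finite and convex, and $\Phi(p)\geq p_j^2/c_{jj}$ for $p\geq0$ and each $j$. Hence $\Phi(p)-2\sum_j\log p_j$ has a minimizer $p>0$. Suppose that for this $p$ the maximizer $x$ is unique. Then $\Phi$ is differentiable at $p$ with gradient $2x$, so $x_j=1/p_j>0$ for all $j$. But a unique interior maximizer forces $C$ to be positive definite; a contradiction.

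\emph{Positive semidefiniteness.} Take $\Delta_0:=0$ and put $G_s:=D_sB^{-1}D_s$ for $s\in\{\pm1\}^k$. For $p>0$ we have $p^T|x|=\max_sp^TD_sx$, so $\max h=\max_sp^TG_sp$. Each optimal $s$ gives the maximizer $x=B^{-1}D_sp$. It must satisfy $p^TD_sx=p^T|x|$, so $|x|=G_sp$.

Two distinct matrices $G_s$ differ by a nonzero symmetric matrix with zero diagonal, which has rank at least two. Remove the kernels of these differences from $\{p>0\}$. The remaining set $\Omega$ is connected and dense in the orthant. If the lemma fails, then only one of the matrices $G_s$ is optimal at each $p\in\Omega$. This matrix is locally constant, and hence constant. Since $G_sp\geq0$ on $\Omega$, we get $G_s\geq0$; a contradiction.
\end{proof}

\begin{proposition}\label{propQuad}
Proposition~\ref{propLin} holds also for the quadratic properties, with $\Delta$ symmetric.
\end{proposition}

\begin{proof}
Take $h$ from Lemma~\ref{lmmTwo}. Let $\Phi>0$ be its maximum and $Z$ the set of absolute values of its maximizers. Optimality along rays gives $p^Tu=\Phi$ on $Z$, so Lemma~\ref{lmmSwitch} applies. The function
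$$
w(u,u'):=f(u)\bar f(u')+\bar f(u)f(u')
$$
equals $w_0+\chi(\sigma(u),\sigma(u'))$ on $Z\times Z$, where $w_0:=2\omega^2+2\omega$. For $\eps>0$ define
\begin{align*}
Q(u,u')&:=\tfrac13\bigl(2p^T(u+u')+u^T\Delta_0u+u'^T\Delta_0u'\bigr)+\eps w(u,u'),\\
F_\lambda(x,x')&:=\lambda Q(|x|,|x'|)-\tfrac13(x^TBx+x'^TBx').
\end{align*}
Then $Q$ is a quadratic polynomial with nonnegative coefficients, and $F_1=\frac13(h(x)+h(x'))+\eps w$. We claim that for some $\eps>0$ and $\gamma>1$,
\begin{equation}\label{eqSoundQ}
F_\gamma(x,x')<\tfrac23\Phi+\eps\Bigl(w_0+\chi\bigl(\sigma(|x|),\sigma(|x'|)\bigr)+\eta/2\Bigr)\quad\text{on }\mathcal X\times\mathcal X.
\end{equation}
The right-hand side is positive. By the first assertion of Lemma~\ref{lmmTwo}, $F_\lambda$ is negative outside a fixed ball for all small $\eps$ and all $\lambda$ near $1$. On that ball, apply the penalty principle with $\zeta:=\frac13(h(x)+h(x')-2\Phi)$ and $\Lambda=1/\eps$. It gives the inequality for $F_1$ and a small $\eps$. By uniform continuity the inequality persists for some $\gamma>1$.

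Take one block $x_v$ for each vertex and one further block $x_0$, and let $\xi$ be the whole vector. Put
\begin{gather*}
\mu:=\min\{x^TBx;\ x\in\mathcal X,\ e^T|x|=1\}>0,\\
W:=m\bigl(\tfrac23\Phi+\eps w_0\bigr)+\eps K,\qquad \tau:=\sqrt{\mu/W}\,e^T|x_0|.
\end{gather*}
The minimum of $x_0^TBx_0$ subject to $\tau=1$ is $W$. The expression $\sum_{vv'\in E}\tau^2Q(|x_v|/\tau,|x_{v'}|/\tau)$ is a quadratic form in $|\xi|$ with nonnegative coefficients. Let $\Delta$ be its symmetric matrix. As the graph is $3$-regular, for $\tau=1$ we have
\begin{equation}\label{eqSum}
\xi^TA\xi-\lambda|\xi|^T\Delta|\xi|=x_0^TBx_0-\sum_{vv'\in E}F_\lambda(x_v,x_{v'}).
\end{equation}

Let $\mc\geq K$. Choose $x_0$ optimally, and let each $x_v$ be a maximizer of $h$ with $\sigma(|x_v|)\in\{0,1\}$ according to a maximum cut. Then \eqref{eqSum} is nonpositive for $\lambda=1$. Since $\xi^TA\xi>0$, it is negative for $\lambda>1$. So $r(A,\Delta)\leq1$ by \eqref{eqQuad}.

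Let $\mc\leq K-\eta m$. By \eqref{eqSoundQ} and \eqref{eqRound}, the value \eqref{eqSum} is positive for $\lambda=\gamma$ whenever $\tau=1$. By homogeneity and continuity, its left-hand side is nonnegative for all $\xi$ with blocks in $\mathcal X$. So $r(A,\Delta)\geq\gamma$.
\end{proof}

\subsection{The dichotomy and its consequences}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Part (1) is Proposition~\ref{propTame}. For part (2), it remains to make the matrices $\Delta$ of Propositions~\ref{propLin} and~\ref{propQuad} rational. Each entry is a sum of products of boundedly many factors. Each factor is $W^{-1}$, $W^{-1/2}$, or one of finitely many nonnegative constants independent of the graph. The number $W$ is a combination of $m$ and $K$ with such constants as coefficients. No subtraction occurs, so fixed rational approximations of the constants give all entries to any prescribed relative accuracy.

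We can therefore compute in polynomial time a rational $\Delta'$, symmetric if $\Delta$ is, with $\gamma^{1/4}\Delta\leq\Delta'\leq\gamma^{1/2}\Delta$. The tolerance is nonincreasing and homogeneous of degree $-1$ in the radius matrix. So the two cases of \eqref{eqGap} give $r(A,\Delta')<1$ and $r(A,\Delta')\geq\gamma^{1/2}$, respectively. The theorem follows with the constant $\gamma^{1/3}$.
\end{proof}

Every $M$-matrix $A$ satisfies $0\leq(A_{I,I})^{-1}\leq(A^{-1})_{I,I}$, so it is tame for each property for which it is admissible. This agrees with the tests in \cite{Hla}. Four of them are best possible in the following sense.

\begin{corollary}\label{corM}
Let the property be copositivity, semimonotonicity, $R_0$ or $R$. Let $\mathcal C$ be a class of rational admissible matrices closed under direct sums and principal submatrices. If $\mathcal C$ contains a matrix that is not an $M$-matrix, then checking the strong property for midpoints in $\mathcal C$ is co-NP-hard.
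\end{corollary}

\begin{proof}
Suppose that all members of $\mathcal C$ are tame. Then they have positive diagonals and nonnegative inverses. For a $2\times2$ matrix this forces the off-diagonal entries to be nonpositive. So every member has nonpositive off-diagonal entries and a nonnegative inverse, and is an $M$-matrix; a contradiction. Now apply Theorem~\ref{thmMain}(2).
\end{proof}

The remaining two tests can be extended.

\begin{corollary}\label{corOpen}
Every matrix sufficiently close to a given irreducible $M$-matrix is admissible and tame for principal nondegeneracy and for column sufficiency.
\end{corollary}

\begin{proof}
After scaling, the $M$-matrix is $A=I_n-N$ with $N\geq0$ irreducible and $\rho(N)<1$. The entry $(A^{-1})_{ij}>0$ is the total weight of the walks from $i$ to $j$ in the digraph of $N$. The corresponding entry of $(A_{I,I})^{-1}$ counts only the walks inside $I$. If $I$ is a proper subset, some walk of positive weight leaves it, so \eqref{eqDom} holds strictly. These strict inequalities, positivity of $A^{-1}$ and the $P$-property survive small perturbations.
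\end{proof}

For instance, for $n\geq3$ we may put small positive entries outside the band of an irreducible tridiagonal $M$-matrix. Then $a_{12}a_{23}a_{31}>0$, so no $D_yAD_z$ is an $M$-matrix. Such midpoints are not covered by the sign-scaled versions of the tests in \cite{Hla}.

\section{Examples}

\begin{example}
Let $\eps\in(0,1)$ be rational. The matrix $\left(\begin{smallmatrix}1&\eps\\ \eps&1\end{smallmatrix}\right)$ is admissible for all eight properties, but it is not tame for copositivity, semimonotonicity, $R_0$ or $R$. The $P$-matrix $\left(\begin{smallmatrix}1&\eps\\ -\eps&1\end{smallmatrix}\right)$ violates \eqref{eqSign}, so it is tame for no linear property. Thus each of the six properties of \cite{Hla}, whose tolerance is $1/\rho(\Delta)$ for the identity midpoint, becomes hard for midpoints arbitrarily close to the identity that repeat one $2\times2$ block.
\end{example}

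\begin{example}
For rational $b\in[0,8)$, consider the positive definite matrix
$$
B=\begin{pmatrix}8&-4&b\\-4&8&-4\\b&-4&8\end{pmatrix},\qquad
B^{-1}=\frac{1}{8(8-b)(4+b)}\begin{pmatrix}48&32-4b&16-8b\\32-4b&64-b^2&32-4b\\16-8b&32-4b&48\end{pmatrix}.
$$
For $b>2$, condition \eqref{eqSign} fails. For $b\leq2$, the inverse is nonnegative, its diagonal entries are at least $1/6$, and the entries next to the diagonal are at least $1/12$. Hence $0\leq(B_{I,I})^{-1}\leq(B^{-1})_{I,I}$ for every $I\neq\{1,3\}$. For the properties of Section~2.2, a vector of $S_B(p,t)$ with support $\{1,3\}$ satisfies $x\leq p/8\leq B^{-1}p$. Finally, \eqref{eqDom} for $I=\{1,3\}$ reduces to
$$
\frac{b}{64-b^2}\leq\frac{2-b}{(8-b)(4+b)},\quad\text{that is,}\quad b\leq b^*:=\frac{\sqrt{57}-5}{2}\approx1.275.
$$
For the midpoints $B\oplus\dots\oplus B$ we obtain three regimes.
\begin{center}
\begin{tabular}{@{}lll@{}}
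\toprule
range & spectral formula & hard\\
\midrule
$0\leq b\leq b^*$ & all eight properties & none\\
$b^*<b\leq2$ & six properties & principal nondegeneracy, column sufficiency\\
$2<b<8$ & none & all eight properties\\
\bottomrule
\end{tabular}
\end{center}
In particular, closure under principal submatrices cannot be omitted from Corollary~\ref{corM}, unless $\mathrm{P}=\mathrm{NP}$. For $0<b\leq b^*$, all principal submatrices of $B$ are tame for principal nondegeneracy and column sufficiency. So for these two properties, even classes closed under principal submatrices can reach beyond sign-scaled $M$-matrices.
\end{example}

\section{Conclusion}

For rational admissible midpoints, arbitrary radii and classes closed under direct sums, the tame matrices form the largest class on which the tolerance can be approximated to any accuracy in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. On this class, it is given by one spectral radius.

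Further easy cases must therefore restrict the radius matrix, give up closure under direct sums, or use midpoints that are not admissible. The last possibility does occur. If $A$ has nonpositive off-diagonal entries, then by the first paragraph of the proof of Lemma~\ref{lmmCrit}, the strong $R_0$-property fails exactly when the linear system $|Ax|\leq\Delta x$, $x\geq0$, $e^Tx=1$ is feasible. This covers singular $R_0$-matrices such as $-ee^T$. We leave open the classification of such midpoints, as well as the size of the best constant $\gamma$ for a given block.

\end{document}
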